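# On the Width-Free Generalization Ability of Next-Token-Prediction Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for next-token prediction (NTP) typically grow with the size of the model, and those that count tokens often assume that the text is mixing. We show that a Frobenius bound on the weights can replace the parameter count, with no assumption on the dependence within a sequence. We consider $L$-layer, $H$-head decoder-only transformers with masked softmax attention, ReLU feed-forward blocks, a frozen embedding, and Lipschitz layer normalization scaled to unit radius. If every trained matrix has Frobenius norm at most $B$, the model class has a causal $\epsilon$-cover of log-cardinality $\tilde O(\kappa^2/\epsilon^2)$. The constant $\kappa$ is a polynomial in $L,H,B$ times products of layerwise Lipschitz constants, and it depends on none of the widths. For $N$ sequences of length $m$, we deduce a bound $\tilde O(\kappa/\sqrt{Nm})$ on the generalization gap at the observed contexts, under arbitrary dependence. On fresh i.i.d. sequences the gap is $\tilde O(\kappa/\sqrt N)$, and an improper, computationally inefficient predictor has excess risk $\tilde O(\kappa/\sqrt{Nm})$. When $Nm\le 2^m$, we construct sufficiently wide instances on which no learner improves this last rate in $Nm$ by more than logarithmic factors.

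## 1. Introduction

Large language models are decoder-only models (DOMs) trained by NTP. Their training data have two unusual features. The tokens of a sequence are strongly dependent, and each token serves both as a label and as part of every later input. The models are also very wide, and widening them usually lowers the test loss.

Li et al. (2025) studied this setting for masked multi-layer, multi-head transformers whose weight matrices have bounded Frobenius norm. For $N$ $\varphi$-mixing sequences of length $m$, the leading term of their bound is $\sqrt{\Theta dH/(Nm)}$ up to logarithms, where $\Theta$ is the number of parameters and $d$ is the model dimension. The norm constraint enters only through a logarithm, and the bound diverges with the width. Yet in their experiments the larger models generalize better. Since the Frobenius norm is the quantity that weight decay controls, we ask:

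*"Is the Frobenius norm enough? Can a transformer of unlimited width learn from $Nm$ dependent tokens at the rate $1/\sqrt{Nm}$?"*

We answer this question affirmatively, in the senses made precise below. Two obstacles have to be overcome. First, the usual layer-by-layer covering of a Frobenius ball pays for the width. Discarding small singular values removes the width, but it leaves $\epsilon^{-2}$ directions that cost $\epsilon^{-2}$ each, which gives only the rate $(Nm)^{-1/4}$. Second, a cover built on the training inputs is useless for a token-level argument, because those inputs contain the labels.

Our proof uses a structural property of transformers. Whatever one sub-layer writes into the residual stream passes through *two* Frobenius-bounded matrices before it reaches the next activation, so the connecting operator has bounded nuclear norm. We therefore never approximate the stream itself. We encode only what later layers read from it, and we do so causally. Our main contributions are as follows.

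- *A width-free causal cover (Section 4.2).* Frobenius-bounded DOMs have covering entropy $\tilde O(\kappa^2/\epsilon^2)$. The power of the hidden logarithm does not grow with depth.

- *Generalization bounds without mixing (Section 4.3).* The token-level gap is $\tilde O(\kappa/\sqrt{Nm})$ for every law of the corpus. For i.i.d. sequences, the gap on fresh sequences is $\tilde O(\kappa/\sqrt N)$.

- *The minimax rate at unlimited width (Section 5).* For i.i.d. sequences, an improper predictor has excess risk $\tilde O(\kappa/\sqrt{Nm})$ on fresh sequences. For $Nm\le2^m$, we give instances on which every learner has excess risk $\Omega(1/(L\sqrt{Nm}))$.

## 2. Related Work

**Norm-based bounds.** Bartlett et al. (2017) bound the complexity of a network through spectral and $(2,1)$-norms. The latter can exceed the Frobenius norm by the square root of the width. Neyshabur et al. (2018) use Frobenius norms, with an explicit width factor. Golowich et al. (2018) remove the width for plain feed-forward networks by a contraction argument for independent examples. Spectral norms alone do not suffice (Vardi et al., 2022). Magen & Shamir (2023) obtain size-independent bounds by discarding small singular values, an idea that we refine in Lemma 4.6.

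For transformers, Edelman et al. (2022) and Trauger & Tewari (2024) use $(2,1)$-type and entrywise norms. Recent work uses entrywise norms and ranks (Y. Li et al., 2026) or Schatten norms (Sakai & Imaizumi, 2026). These results count independent sequences. We know of no earlier width-free $N^{-1/2}$ bound for deep transformers under Frobenius and spectral constraints alone.

**Dependent tokens.** Lotfi et al. (2024) bound the token-level risk defined below by the compressed size of the model. Rakhlin et al. (2015) developed sequential covers and sequential Rademacher complexity; see also Block et al. (2021). Their contraction inequality costs logarithmic factors at each layer, and these factors appear in the bounds of Doron-Arad et al. (2026) for deep ReLU networks. Our argument does not iterate contraction.

The two general tools of Section 4.1 are known in substance. Covers were built from mistake bounds by Zhang (2002) and Ben-David et al. (2009), and the predictor we use is the relaxation of Rakhlin et al. (2012). The chaining argument follows Rakhlin et al. (2015). Section 5 combines the distribution of Shtarkov (1987), the duality of Abernethy et al. (2009), and progressive averaging (Yang & Barron, 1999). Chen et al. (2025) showed that proper learners can lose a factor $m$ in KL risk, and they studied adaptation at test time. What is new here is the cover of Section 4.2.

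*Table 1.* Bounds for transformers, omitting logarithms and norm-dependent constants.

| Ref. | Capacity measure | Data and risk | Bound |
|---|---|---|---|
| Edelman et al. (2022) | $(2,1)$-norms | i.i.d. sequences, population | $N^{-1/2}$ |
| Lotfi et al. (2024) | description length | arbitrary, token-level | $\sqrt{\text{bits}/Nm}$ |
| Li et al. (2025) | Frobenius norms and $\Theta$ | $\varphi$-mixing, population | $\sqrt{\Theta dH/Nm}$ plus further terms |
| Theorem 4.9 | Frobenius norms | arbitrary, token-level | $(Nm)^{-1/2}$ |
| Corollary 4.10 | Frobenius norms | i.i.d. sequences, population | $N^{-1/2}$ |
| Theorem 5.1 (improper) | Frobenius norms | i.i.d. sequences, population | $(Nm)^{-1/2}$ |

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma$ for the ReLU. The letters $C,c$ without subscripts denote positive absolute constants when used in bounds.

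## 3. Preliminaries

### 3.1. Problem Setting

The corpus consists of $N$ sequences $\mathbf X_1,\dots,\mathbf X_N$ of length $m$ over a vocabulary of size $n_v$. Its tokens, in order, are $y_1,\dots,y_n$, where $n=Nm$. A model $f$ assigns to position $u$ a logit vector $f_u\in\mathbb R^{n_v}$, computed from the earlier tokens of the same sequence. The loss is
$$\ell(f_u,v)=-f_u(v)+\ln\sum_{v'}e^{f_u(v')}.$$
The *empirical risk* and the *token-level risk* are
$$\hat{\mathcal L}(f)=\frac1n\sum_{u=1}^n\ell(f_u,y_u),\qquad \mathcal L^{\rm tok}(f)=\frac1n\sum_{u=1}^n\sum_v\Pr[y_u=v\mid y_{<u}]\,\ell(f_u,v).$$
Thus $\mathcal L^{\rm tok}$ redraws each next token at its observed context.

When the sequences are i.i.d., the *population risk* $\mathcal L(f)$ is the expected average loss on a fresh sequence. This includes the case where each sequence comes from its own independently drawn source. We never restrict the dependence inside a sequence.

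### 3.2. Decoder-only Models

**Embedding.** The input at position $t$ is a vector $x_t\in\mathbb R^d$ with $\|x_t\|\le1$, given by any fixed function of $t$ and the earlier tokens. A frozen token-plus-position embedding is an example.

**Normalization.** Let $P$ be the centering projection (LayerNorm) or the identity (RMSNorm). For $0<\eta\le1$, put
$$\Pi(z)=\frac{Pz}{\rho(\|Pz\|)},\qquad \rho(r)=\sqrt{r^2+\eta^2}\quad\text{or}\quad\rho(r)=\max\{r,\eta\}.$$
Then $\Pi$ maps into the unit ball and is $G$-Lipschitz, where $G=1/\eta$.

**Transformer-decoder-block.** There are $2L$ sub-layers $F^k$, each with its own weights. They alternate between masked attention and a feed-forward map:
$$F_t(z)=\sum_{h=1}^HW_O^h\sum_{t'\le t}a^h_{tt'}W_V^hz_{t'},\qquad F_t(z)=W_2\,\sigma(W_1z_t).$$
Here $(a^h_{tt'})_{t'\le t}$ is the softmax of the scores $\langle W_Q^hz_t,W_K^hz_{t'}\rangle$. All inner dimensions are arbitrary. Starting from $z^0=x$, we allow either arrangement:
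$$\begin{aligned}
&\text{post-norm:}&z^k&=\Pi\big(z^{k-1}+F^k(z^{k-1})\big),& f_t&=W_{\rm out}z_t^{2L};\\
&\text{pre-norm:}&z^k&=z^{k-1}+F^k(\Pi z^{k-1}),& f_t&=W_{\rm out}\Pi(z^{2L}_t).
\end{aligned}$$

*Remark* 3.1. The usual LayerNorm has radius $\sqrt d$. Dividing the stream by $\sqrt d$ gives the form above. This multiplies $W_{\rm out}$ by $\sqrt d$, multiplies $W_Q,W_K$ by $(d/\sqrt{d_k})^{1/2}$ for attention dimension $d_k$, and leaves the other trained matrices unchanged. All our norms are measured after this rescaling, and "width-free" refers to these units.

## 4. Main Results

Put $\beta_k=\|W_2\|\|W_1\|$ for a feed-forward sub-layer. For an attention sub-layer, put
$$\beta_k=\sum_h\|W_O^h\|\|W_V^h\|\big(1+2\|W_Q^h\|\|W_K^h\|\big).$$

**Assumption 4.1.** The class $\mathcal F$ consists of the models in which every trained matrix has Frobenius norm at most $B$, where $B\ge1$, and
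$$\prod_kG(1+\beta_k)\le\Lambda\quad\text{(post-norm)},\qquad\prod_k(1+G\beta_k)\le\Lambda\quad\text{(pre-norm)}.$$
We take $\Lambda$ large enough that $\mathcal F$ is nonempty.

The second condition is automatic if $\Lambda=(G(1+3HB^4))^{2L}$. Let $\Gamma=G^{2L}$ for post-norm and $\Gamma=G$ for pre-norm, and define
$$\kappa=(LHB^2)^{10}\,\Gamma^6\Lambda,\qquad\tau=\ln(3\kappa nn_v).$$

### 4.1. Causal Covers and Rademacher Complexity

**Definition 4.2** (Causal cover). Let $y_1,\dots,y_T$ take values in a finite alphabet. A *causal process* $v$ assigns to each $t$ and each value of $y_{<t}$ a real function $v_t$ on the alphabet. A set $\mathcal C$ of causal processes is a *causal $\epsilon$-cover* of a class of causal processes if the following holds. For every $y_{1:T}$ and every $f$ in the class, some $v\in\mathcal C$ satisfies $\max_t\|f_t-v_t\|_\infty\le\epsilon$ along $y_{1:T}$.

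**Lemma 4.3** (Chaining). *Consider a class of causal processes bounded by $R\ge1$. Suppose that for all $\epsilon\in[\frac1{2\sqrt T},R]$ it has a causal $\epsilon$-cover of log-cardinality at most $a^2/\epsilon^2$. Then, for any law of $y_{1:T}$, with probability at least $1-\delta$,*
$$\sup_f\Big|\sum_{t=1}^T\big(f_t(y_t)-\mathbb E[f_t(y_t)\mid y_{<t}]\big)\Big|\le C\sqrt T\Big(a\ln(3RT)+R\sqrt{\ln(2/\delta)}\Big).$$
*The expected supremum is at most $C\sqrt T\,(a\ln(3RT)+R)$.*

For a bounded class $\mathcal G$ of real functions, define
$$V_M(\mathcal G)=\sup_\xi\ \mathbb E\sup_{g\in\mathcal G}\sum_{i=1}^M\varepsilon_ig(\xi_i),$$
where the $\varepsilon_i$ are independent uniform signs and $\xi_i$ may depend on $\varepsilon_{<i}$. A *decoder* answers a list of queries $\xi_1,\dots,\xi_T$ with real numbers, and its $j$-th answer depends only on $\xi_1,\dots,\xi_j$. A set of decoders is *$\epsilon$-accurate* for $\mathcal G$ if, for every list and every $g\in\mathcal G$, one of them returns all the values $g(\xi_j)$ within $\epsilon$.

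**Lemma 4.4** (Coding). *If $V_M(\mathcal G)<M\epsilon$, then $\mathcal G$ has an $\epsilon$-accurate set of at most $(2T+1)^{M-1}$ decoders.*

Both lemmas are proved in Appendix A.

### 4.2. Capacity of Transformer-decoder Models

Every scalar that we need to encode comes from one class. A query is a tuple $\xi=(c,X,c',X')$ of vectors in Euclidean unit balls of fixed dimensions. Let $\mathcal B$ consist of the functions
$$g(\xi)=\begin{pmatrix}c\\ \psi(UX)\end{pmatrix}^{\!\top}\mathbf M\begin{pmatrix}c'\\ \psi'(U'X')\end{pmatrix},\qquad\|\mathbf M\|_F,\ \|U\|_F,\ \|U'\|_F\le1,$$
where $\psi$ and $\psi'$ apply either $\sigma$ or the identity to each coordinate.

**Proposition 4.5.** *For $\varrho\ge1$, the class $\mathcal B$ has a $1/\varrho$-accurate set of decoders for $T$ queries with log-cardinality at most $C\varrho^2\ln^3(e\varrho)\ln(3T)$, whatever the dimensions.*

The next lemma says that, to apply an operator of bounded nuclear norm, the $i$-th singular coordinate is needed only to accuracy proportional to $\sqrt i$. The encoding costs then form a harmonic series.

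**Lemma 4.6.** *Let $E=\sum_i\omega_ip_iq_i^\top$ be a singular value decomposition, with $\omega_1\ge\omega_2\ge\cdots$ and $\sum_i\omega_i\le\alpha$, padded with zero terms if necessary. Let $\|h\|\le R$, and suppose $|\hat h_i-\langle q_i,h\rangle|\le\theta\sqrt i$ for $i\le I$. Put $s=(\hat h_i/\sqrt i)_{i\le I}$, and let $U$ have columns $\omega_i\sqrt i\,p_i$ for $i\le I$. Then*
$$\|U\|_F\le\alpha,\qquad\|s\|\le R+\theta\sqrt I,\qquad\|Eh-Us\|\le\alpha\theta+\alpha R/I.$$

**Theorem 4.7.** *Under Assumption 4.1, for $0<\epsilon\le B$, the class $\mathcal F$ has a causal $\epsilon$-cover $\mathcal C$ on corpora of $n$ tokens with*
$$\ln|\mathcal C|\le\frac{C\kappa^2}{\epsilon^2}\ln^5\frac{3\kappa nn_v}{\epsilon}.$$

Proposition 4.5 and Lemma 4.6 are proved in Appendix B, and Theorem 4.7 in Appendix C.

*Remark* 4.8. No width appears, and the vocabulary size enters only logarithmically. The Frobenius norms enter polynomially. Exponential dependence on depth comes only from $\Lambda$ and $\Gamma$, which involve spectral norms and the normalization. For a pre-norm model with $G\beta_k\le1/L$, we may take $\Lambda=e^2$, so $\kappa$ is polynomial in $L,H,B,G$.

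### 4.3. Generalization Bounds for DOMs

**Theorem 4.9.** *Under Assumption 4.1, for any joint law of the corpus, with probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}\big|\mathcal L^{\rm tok}(f)-\hat{\mathcal L}(f)\big|\le C\,\frac{\kappa\tau^{7/2}+B\sqrt{\ln(2/\delta)}}{\sqrt{Nm}}.$$
*In particular, the excess token-level risk of an empirical risk minimizer is at most twice this bound.*

**Corollary 4.10.** *If, in addition, the sequences are i.i.d., then with probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}\big|\mathcal L(f)-\hat{\mathcal L}(f)\big|\le C\,\frac{\kappa\tau^{7/2}+B\sqrt{\ln(2/\delta)}}{\sqrt N}.$$

The proofs are in Appendix D.

*Remark* 4.11. The two risks must be distinguished. If each sequence repeats a single fair bit, the corpus contains only $N$ independent bits. The population gap of a fixed nonuniform predictor then has order $N^{-1/2}$. Similarly, for the two constant functions $\pm1$, the sequence-level and token-level Rademacher complexities have orders $N^{-1/2}$ and $(Nm)^{-1/2}$. We therefore do not use the comparison between them in Lemma B.5 of Li et al. (2025).

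## 5. The Minimax Rate on Fresh Sequences

The token rate is nevertheless attainable on fresh sequences, by a predictor outside $\mathcal F$. Let $p_f$ be the distribution on corpora defined by the model $f$, and put
$$Q(y)=\frac1Z\sup_{f\in\mathcal F}p_f(y),$$
where $Z$ is the normalizing constant. Given a test prefix $\mathbf T$, the predictor is
$$\hat p(\cdot\mid\mathbf T)=\frac1N\sum_{i=1}^NQ(\cdot\mid\mathbf X_1,\dots,\mathbf X_{i-1},\mathbf T).$$

**Theorem 5.1.** *Under Assumption 4.1, $\ln Z\le C\kappa\tau^{7/2}\sqrt n$. For i.i.d. sequences from any distribution,*
$$\mathbb E\,\mathcal L(\hat p)-\inf_{f\in\mathcal F}\mathcal L(f)\le\frac{C\kappa\tau^{7/2}}{\sqrt{Nm}}.$$

**Theorem 5.2.** *Let $n_v=2$, $Nm\le2^m$ and $d\ge\sqrt{Nm}+1$. There is an embedding with the following property. For every learning rule, proper or not, some $f^*\in\mathcal F$ generates i.i.d. sequences on which the output $\hat p$ of the rule satisfies*
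$$\mathbb E\,\mathcal L(\hat p)-\mathcal L(f^*)\ge\frac{c}{L\sqrt{Nm}}.$$
*If $N\le m$, the embedding can be chosen to depend only on the position.*

The proofs are in Appendix E.

*Remark* 5.3. Fix $L,H,B,G,\Lambda$ and the vocabulary $\{\pm1\}$, and take the worst case over widths and embeddings. For $Nm\le2^m$, the minimax excess risk is then $(Nm)^{-1/2}$ up to logarithmic factors. This holds whether or not the source belongs to $\mathcal F$.

## 6. Conclusion

For the decoder-only transformers studied here, the Frobenius norm controls generalization at every width. Mixing is not needed for the token rate, either at the observed contexts or, with an improper predictor, on fresh sequences. The reason is that the operators connecting different sub-layers have bounded nuclear norm.

## 7. Future Work

Our results concern rates, and we report no experiments. The exponents in $\kappa$ are not optimized, and the bounds are not numerically informative for practical models. At small widths, parameter counting can be much better. The lower bound settles the dependence on $Nm$ but not on $\kappa$. We also do not treat trained embeddings, normalization gains or other activations. Finally, the predictor of Theorem 5.1 is inefficient, and we do not prove the token rate on fresh sequences for empirical risk minimization.

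# Appendix

## Summary & Technical Route

Appendix A shows how to pass in both directions between causal covers and martingale suprema. Appendix B uses this to encode the class $\mathcal B$. Appendix C simulates the transformer without knowing its weights, using only decoded values of functions in $\mathcal B$. Appendices D and E derive the statistical results.

## A. Proofs of Lemmas 4.3 and 4.4

*Proof of Lemma 4.3.* Let $\epsilon_j=R2^{-j}$ for $0\le j\le j_*=\lceil\log_2(R\sqrt T)\rceil$. Let $\mathcal C_j$ be a cover at scale $\epsilon_j$, with $\mathcal C_0=\{0\}$.

For $j\ge1$ and each pair $(v,v')\in\mathcal C_j\times\mathcal C_{j-1}$, clip the causal process $v-v'$ to $[-3\epsilon_j,3\epsilon_j]$. By the Azuma–Hoeffding inequality, its centered sum exceeds $3\epsilon_j\sqrt{2Tx_j}$ in absolute value with probability at most $2e^{-x_j}$. Choose
$$x_j=2a^2/\epsilon_j^2+j+\ln(2/\delta).$$
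With probability at least $1-\delta$, this happens for no pair and no $j$.

Given $f$ and the realized path, choose $v^j\in\mathcal C_j$ within $\epsilon_j$ of $f$ along that path. Clipping does not alter $v^j-v^{j-1}$ there, at any letter. Telescoping bounds the centered sum of $f$, in absolute value, by
$$2T\epsilon_{j_*}+3\sqrt{2T}\sum_{j=1}^{j_*}\Big(\sqrt2\,a+\epsilon_j\sqrt j+\epsilon_j\sqrt{\ln(2/\delta)}\Big).$$
Since $\epsilon_{j_*}\le T^{-1/2}$, this gives the first claim. Integrating the tail gives the second. $\square$

*Proof of Lemma 4.4.* A history is a list $w=((\xi_1,s_1),\dots,(\xi_j,s_j))$ with $j\le M$ and $s_i\in\{\pm1\}$. Define
$$\Phi(w)=\sup_{\xi_{j+1},\dots,\xi_M}\mathbb E\sup_g\Big[\sum_{i\le j}s_ig(\xi_i)+\sum_{i>j}\varepsilon_ig(\xi_i)\Big],$$
where each new query may depend on the preceding new signs. Then $\Phi(\emptyset)=V_M$.

For $j<M$ and a query $\xi$, let $\Phi_\pm=\Phi(w,(\xi,\pm1))$ and $p_w(\xi)=(\Phi_+-\Phi_-)/2$. Since $(\Phi_++\Phi_-)/2\le\Phi(w)$,
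$$\Phi(w,(\xi,s))\le\Phi(w)+s\,p_w(\xi).$$
For a history of length $M$ with initial segments $w_0,w_1,\dots$, telescoping gives
$$\sum_{i=1}^Ms_i\big(g(\xi_i)-p_{w_{i-1}}(\xi_i)\big)\le V_M\qquad\text{for all }g\in\mathcal G.\tag{1}$$

Given $g$ and a list of queries, start with the empty history. At the query $\xi_j$, as long as $|g(\xi_j)-p_w(\xi_j)|>\epsilon$, append $\xi_j$ with the sign of $g(\xi_j)-p_w(\xi_j)$. Then answer $p_w(\xi_j)$. The history never reaches length $M$, since otherwise (1) would give $M\epsilon<V_M$.

Record the index $j$ and the sign of each appended entry. There are at most $(2T+1)^{M-1}$ possible records. Each record defines a decoder, which appends the recorded entries when their queries arrive and answers with $p_w$. The decoder of the actual record is $\epsilon$-accurate. $\square$

## B. Proofs of Proposition 4.5 and Lemma 4.6

*Proof of Proposition 4.5.* **Step 1: Linear functions.** The class $\{Y\mapsto\langle w,Y\rangle:\|w\|\le1\}$ on a unit ball has
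$$V_M\le\sup_Y\mathbb E\Big\|\sum_i\varepsilon_iY_i\Big\|\le\sqrt M.$$
Lemma 4.4 with $M=\lfloor\epsilon^{-2}\rfloor+1$ gives an $\epsilon$-accurate set of decoders of log-cardinality at most $\epsilon^{-2}\ln(3T)$.

**Step 2: Products.** Fix $\phi,\phi'\in\{\sigma,\mathrm{id}\}$. Consider the products $\phi(\langle w,Y\rangle)\phi'(\langle w',Y'\rangle)$, with all vectors in unit balls. Decode both inner products to accuracy $\epsilon/2$ and clip the answers to $[-1,1]$. This gives an $\epsilon$-accurate set of decoders for the products, of log-cardinality at most $8\epsilon^{-2}\ln(3T)$.

For any query process depending on past signs, these decoders give a causal cover of the processes $f_t(y)=y\,g(\xi_t)$ on the alphabet $\{\pm1\}$. By Lemma 4.3,
$$\mathbb E\sup_g\Big|\sum_{t\le T}\varepsilon_tg(\xi_t)\Big|\le C\sqrt T\ln^{3/2}(3T).\tag{2}$$

**Step 3: The class $\mathcal B$.** Split $\mathbf M$ into four blocks, and write $U_i$ for the rows of $U$.

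- The first block gives the linear function $\langle\mathbf M_{11},c\,c'^\top\rangle$ of the matrix $c\,c'^\top$, whose Frobenius norm is at most $1$.
- The second gives $\sum_j\langle m_j,c\rangle\,\psi'_j(\langle U'_j,X'\rangle)$, where the $m_j$ are the columns of $\mathbf M_{12}$. Here $\sum_j\|m_j\|\|U_j'\|\le1$. The third block is symmetric to this one.
- The fourth gives $\sum_{i,j}(\mathbf M_{22})_{ij}\,\psi_i(\langle U_i,X\rangle)\,\psi'_j(\langle U'_j,X'\rangle)$. Here
$$\sum_{i,j}|(\mathbf M_{22})_{ij}|\,\|U_i\|\|U'_j\|\le\|\mathbf M\|_F\|U\|_F\|U'\|_F\le1.$$

By positive homogeneity, each block is an absolutely convex combination of products from Step 2. For the first block we take $Y'=1$. At most sixteen families of products occur, so (2) gives $V_M(\mathcal B)\le C\sqrt M\ln^{3/2}(3M)$.

This is less than $M/\varrho$ for $M=\lceil C'\varrho^2\ln^3(e\varrho)\rceil$ with a sufficiently large absolute constant $C'$. Lemma 4.4 completes the proof. $\square$

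*Proof of Lemma 4.6.* Monotonicity gives $i\omega_i\le\alpha$, so $\|U\|_F^2\le\sum_ii\omega_i^2\le\alpha^2$. Each coordinate of $s$ is within $\theta$ of $\langle q_i,h\rangle/\sqrt i$, which gives the bound on $\|s\|$.

The first $I$ singular directions contribute an error of at most $\theta(\sum_ii\omega_i^2)^{1/2}\le\alpha\theta$. The remaining ones contribute at most $\omega_{I+1}R\le\alpha R/I$. $\square$

## C. Proof of Theorem 4.7

Put
$$J=2LH,\qquad b=B\sqrt J,\qquad A=8b^5\Gamma^2,\qquad S=2b^4A^2,\qquad\gamma=\frac{\epsilon}{4\Lambda G^2b^4}\le1.$$

We describe a simulation that has access to the architecture, the embedding and the tokens, but not to the weights. It consults several decoders from Proposition 4.5. We call a quantity *known* if the simulation computes it.

Fix the weights and the corpus. We choose the decoders one after another so that all their answers are accurate. The analysis also uses surrogate stream vectors, which need not be known.

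### C.1. Admissible vectors

A *write* is a family of vectors $O_j\psi_j(U_js_{j,u})$ indexed by the position $u$. The matrices $O_j,U_j$ depend only on the weights, the map $\psi_j$ is $\sigma$ or the identity, and $s_{j,u}$ is known. We require
$$\|O_j\|_F\le B,\qquad\|U_j\|_F\le\sqrt2\,b^2,\qquad\|s_{j,u}\|\le5b\Gamma,\qquad\|U_js_{j,u}\|\le2B.\tag{3}$$
A family $(z_u)$ is *admissible* if
$$z_u=P_0\Big(\lambda_{0,u}x_u+\sum_j\lambda_{j,u}O_j\psi_j(U_js_{j,u})\Big),$$
where $P_0$ is $P$ or the identity, there are at most $J$ writes, and the coefficients $\lambda_{j,u}\in[0,\Gamma]$ are known.

Let $O$ be the matrices $P_0O_j$ placed side by side, and let $U=\mathrm{diag}(U_j)$. Put $c_u=\lambda_{0,u}P_0x_u$ and $X_u=(\lambda_{j,u}s_{j,u})_j$. Positive homogeneity gives
$$z_u=c_u+Oh_u,\qquad h_u=\psi(UX_u).$$
Since $\sqrt J\le b$, (3) implies
$$\|O\|_F\le b,\quad\|U\|_F\le\sqrt2\,b^3,\quad\|c_u\|\le\Gamma,\quad\|X_u\|\le5b^2\Gamma^2,\quad\|h_u\|\le2b\Gamma.\tag{4}$$

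Write $\zeta_u=(c_u,h_u)$, so that $z_u=[\mathrm{Id}\ \ O]\,\zeta_u$. The bounds in (4) give $\|c_u\|\le A$ and $\|U\|_F\|X_u\|\le A$. Rescaling by these fixed bounds yields the following fact.

**Fact.** *Suppose $\mathbf M$ depends only on the weights and $\|\mathbf M\|_F\le\mu$. Then $\zeta_u^\top\mathbf M\zeta_{u'}=\mu A^2g(\xi_{u,u'})$, for a single $g\in\mathcal B$ and known queries $\xi_{u,u'}$. The same holds with a known unit vector in place of $\zeta_u$.*

Thus one decoder supplies all these scalars within $\gamma'$, provided its parameter in Proposition 4.5 satisfies $\varrho\ge\max\{1,\mu A^2/\gamma'\}$.

### C.2. Three operations

**Normalizing.** Suppose $Pz_u=c_u+Oh_u$ is admissible. Then
$$\|Pz_u\|^2-\|c_u\|^2=\zeta_u^\top\begin{pmatrix}0&O\\O^\top&O^\top O\end{pmatrix}\zeta_u,$$
and this matrix has Frobenius norm at most $2b^2$. Decode the left side within $\gamma$, using $\varrho=S/\gamma$, and add $\|c_u\|^2+\gamma$. The result is a known number
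$$r_u\in\big[\|Pz_u\|^2,\ \|Pz_u\|^2+2\gamma\big].$$

Put $\nu_u=\rho(\sqrt{r_u})$ and $\bar z_u=Pz_u/\nu_u$. Let $\nu'_u=\rho(\|Pz_u\|)$. Then $\nu_u\ge\nu'_u\ge\max\{\eta,\|Pz_u\|\}$ and $\nu_u^2-\nu_u'^2\le2\gamma$. Hence
$$\|\bar z_u\|\le1,\qquad\|\bar z_u-\Pi(z_u)\|\le\frac{\nu_u-\nu_u'}{\nu_u}\le G^2\gamma.\tag{5}$$
This operation multiplies each coefficient $\lambda_{j,u}$ by the known number $1/\nu_u\le G$.

**Reading.** Suppose $(z_u)$ is admissible with $\|z_u\|\le1$, and let $W$ be a weight matrix. The nuclear norm of $WO$ is at most $\|W\|_F\|O\|_F\le b^2$. Apply Lemma 4.6 to $E=WO$, with
$$\alpha=b^2,\qquad R=2b\Gamma,\qquad\theta=\frac{\gamma}{2b^2},\qquad I=\Big\lceil\frac{4b^3\Gamma}{\gamma}\Big\rceil\le\frac{5b^3\Gamma}\gamma.$$

For each $i\le I$, the vector $q_i$ depends only on the weights. By the Fact, one decoder supplies all the values $\langle q_i,h_u\rangle$ within $\theta\sqrt i$, using
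$$\varrho_i=\frac{S}{\gamma\sqrt i}\ge1.$$

Let $\tilde s_u$ and $\tilde U$ be the vector and matrix given by the lemma. Put $s_u=(c_u,\tilde s_u)$ and $U_W=[W\ \ \tilde U]$. Since $\theta^2I\le5\gamma\Gamma/(4b)\le R^2$, we obtain
$$\|Wz_u-U_Ws_u\|\le\gamma,\quad\|U_W\|_F\le\sqrt2\,b^2,\quad\|s_u\|\le\Gamma+2R\le5b\Gamma,\quad\|U_Ws_u\|\le2B.\tag{6}$$
The vector $s_u$ is known, and $U_W$ depends only on the weights. The bounds in (6) are exactly those required in (3), so they do not deteriorate from one layer to the next.

**Scoring.** For admissible $(z_u)$, an attention score $\langle W_Qz_u,W_Kz_{u'}\rangle$ equals $\zeta_u^\top\mathbf M\zeta_{u'}$, where
$$\mathbf M=[\mathrm{Id}\ \ O]^\top W_Q^\top W_K[\mathrm{Id}\ \ O],\qquad\|\mathbf M\|_F\le B^2(1+b^2)\le2b^4.$$
Likewise, the $v$-th output logit is $e_v^\top W_{\rm out}[\mathrm{Id}\ \ O]\,\zeta_u$, and this matrix has Frobenius norm at most $2b^2$. In each case, one decoder with $\varrho=S/\gamma$ supplies all the values within $\gamma$.

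### C.3. The simulation and its error

We use the inequality
$$\|\mathrm{softmax}(a)-\mathrm{softmax}(a')\|_1\le\|a-a'\|_\infty.\tag{7}$$
To see it, differentiate in the direction $w=a-a'$. The derivative has $\ell_1$ norm equal to the mean absolute deviation of $w$ under the current softmax distribution, which is at most $\|w\|_\infty$. It follows from (7) that $F^k$ is $\beta_k$-Lipschitz on sequences in the unit ball, for the norm $\max_u\|z_u\|$.

Suppose a sub-layer receives an admissible input $(z_u)$ in the unit ball. We replace its output as follows.

- *Feed-forward.* Read $W_1$ and output $W_2\sigma(U_{W_1}s_u)$. By (6), this is a write, and its error is at most $B\gamma$.

- *Attention.* For each head, decode the scores and let $\hat a_{uu'}$ be their masked softmax. Read $W_V$ and output $W_OU_{W_V}\sum_{u'}\hat a_{uu'}s_{u'}$. The averaged vector is known, and (3) holds by convexity, so this is a write. By (6) and (7), its error is at most $B(\gamma+B\gamma)$.

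In both cases the total error of the sub-layer is at most $2HB^2\gamma\le b^2\gamma$.

Run the network from $x$ with these replacements, using the normalizing operation in place of every $\Pi$. At most $L(H+1)\le J$ writes are created. Each coefficient is a product of at most $2L$ factors $1/\nu_u$ in the post-norm case, and of at most one in the pre-norm case. By induction and (5), all vectors used above are admissible, and every input to a sub-layer lies in the unit ball. Finally, decode the output logits.

Let $\Delta_k$ be the largest distance, over all positions, between the surrogate and true streams after sub-layer $k$. Then $\Delta_0=0$, and
$$\begin{aligned}
\Delta_k&\le G(1+\beta_k)\Delta_{k-1}+Gb^2\gamma+G^2\gamma&&\text{(post-norm)},\\
\Delta_k&\le(1+G\beta_k)(\Delta_{k-1}+G\gamma)+b^2\gamma&&\text{(pre-norm)}.
\end{aligned}$$
The first recursion gives $\Delta_{2L}\le4L\Lambda G^2b^2\gamma$. The second gives $\Delta_{2L}\le4L\Lambda Gb^2\gamma$, and the final normalization then has error at most $G\Delta_{2L}+G^2\gamma$.

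In either case, the vector fed to $W_{\rm out}$ has error at most $5L\Lambda G^2b^2\gamma$. Since $LB\le b^2/2$, every decoded logit has error at most
$$5LB\Lambda G^2b^2\gamma+\gamma\le4\Lambda G^2b^4\gamma=\epsilon.$$

### C.4. Causality and counting

Present the queries to each decoder in order of the position $u$. The queries at $u$ use only the embeddings at positions up to $u$ and the answers of preceding operations at those positions. By induction over the operations, the output at $u$ depends only on $y_{<u}$ and on the chosen decoders.

The simulation is also defined when the decoders are inaccurate, once we project queries onto the unit balls and replace a negative $r_u$ by $0$. Thus every tuple of decoders defines a causal process. By Section C.3, these processes form a causal $\epsilon$-cover of $\mathcal F$.

Each decoder receives at most $T=n\max\{m,n_v\}$ queries. At most $2J+2$ decoders are used for normalizing and scoring. There are at most $J$ reads, each using the parameters $\varrho_1,\dots,\varrho_I$. Since $\sum_{i\le I}1/i\le\ln(eI)$, Proposition 4.5 gives
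$$\ln|\mathcal C|\le CJ\Big(\frac S\gamma\Big)^2\ln(eI)\,\ln^3\!\Big(\frac{eS}\gamma\Big)\ln(3T).$$
Finally, $I\le S/\gamma$, $T\le n^2n_v$, and
$$\frac{\sqrt J\,S}\gamma\le\frac{512\,b^{19}\Gamma^4G^2\Lambda}{\epsilon}\le\frac{C\kappa}{\epsilon}.$$
Substituting these bounds proves the theorem. $\square$

## D. Proofs of Theorem 4.9 and Corollary 4.10

*Proof of Theorem 4.9.* The logarithmic term of the loss does not depend on the next token, so it cancels:
$$\mathcal L^{\rm tok}(f)-\hat{\mathcal L}(f)=\frac1n\sum_u\big(f_u(y_u)-\mathbb E[f_u(y_u)\mid y_{<u}]\big).$$
All logits lie in $[-B,B]$. By Theorem 4.7, Lemma 4.3 applies with $T=n$, $R=B$ and $a=C\kappa\tau^{5/2}$. This proves the theorem. It also shows that, under every law of the corpus,
$$\mathbb E\sup_f\Big|\sum_u\big(f_u(y_u)-\mathbb E[f_u(y_u)\mid y_{<u}]\big)\Big|\le C\kappa\tau^{7/2}\sqrt n.\tag{8}$$
$\square$

*Proof of Corollary 4.10.* Let $g_i^f$ be the average loss of $f$ on $\mathbf X_i$, minus $\ln n_v$. The loss is $2$-Lipschitz in the logits for the sup norm, so $|g_i^f|\le2B$.

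On a fixed corpus, an $\epsilon/2$-cover from Theorem 4.7 gives an $\epsilon$-cover of the vectors $(g_i^f)_{i\le N}$ in the sup norm. Apply Lemma 4.3 to $N$ independent signs, with $R=2B$. This gives
$$\mathbb E\sup_f\Big|\sum_i\varepsilon_ig_i^f\Big|\le C\kappa\tau^{7/2}\sqrt N.$$
By symmetrization, $\mathbb E\sup_f|\mathcal L-\hat{\mathcal L}|\le C\kappa\tau^{7/2}/\sqrt N$. Changing one sequence changes this supremum by at most $4B/N$, so McDiarmid's inequality completes the proof. $\square$

## E. Proofs of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* The distribution $Q$ is positive everywhere. Draw $y$ from $Q$. Write $Q_u$ and $p_{f,u}$ for the next-token distributions at position $u$, and $\mathbb E_u$ for expectation over $y_u\sim Q_u$. For each $f$,
$$\ln\frac{p_f(y)}{Q(y)}=\sum_u\big(f_u(y_u)-\mathbb E_uf_u\big)-\sum_u\big(\ln Q_u(y_u)-\mathbb E_u\ln Q_u\big)-\sum_u\mathrm{KL}(Q_u\|p_{f,u}).$$

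The supremum of the left side over $f$ equals $\ln Z$. The second sum has mean zero and does not involve $f$, and the third is nonnegative. Taking the supremum and then the expectation, (8) gives $\ln Z\le C\kappa\tau^{7/2}\sqrt n$.

Now let the sequences be i.i.d. A fresh sequence has the same joint law with $\mathbf X_1,\dots,\mathbf X_{i-1}$ as $\mathbf X_i$ does. By convexity of $-\ln$ and the chain rule, for every $f\in\mathcal F$,
$$\mathbb E\,\mathcal L(\hat p)\le\frac1{Nm}\,\mathbb E\big[-\ln Q(\mathbf X_1,\dots,\mathbf X_N)\big]\le\mathcal L(f)+\frac{\ln Z}{Nm}.\qquad\square$$

*Proof of Theorem 5.2.* **Step 1: The embedding.** Identify the vocabulary with $\{\pm1\}$. Let $k$ be the power of two with $\sqrt n/2<k\le\sqrt n$. Choose orthonormal vectors $e_0,\dots,e_{k-1}$ in the range of $P$.

If $N\le m$, then $k\le m$, and we put $x_t=e_{t\bmod k}$. Otherwise, put $x_t=0$ for $t\le\log_2k$, noting that $\log_2k\le m/2$. Read these first $\log_2k$ tokens as an integer $D$, and put $x_t=e_{(D+t)\bmod k}$ at later positions. In the first case set $D=0$. We say that position $t$ *visits* $j$ if $x_t=e_j$.

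**Step 2: The sources.** Set all sub-layer weights to zero. The vector fed to $W_{\rm out}$ is then $rx_t$ for a constant $r\le1$. Each normalization increases the inverse squared norm by at most $1$, so $r^2\ge1/(2L+1)$.

For $s\in\{\pm1\}^k$, let the two rows of $W_{\rm out}$ be $\pm\frac1{7\sqrt k}\sum_js_je_j$. This model belongs to $\mathcal F$. At a visit to $j$, the next token has mean $s_j\tanh\theta$, where $\theta=r/(7\sqrt k)$. When $x_t=0$, the next token is uniform. In the second case of Step 1, $D$ is therefore uniform and independent of $s$.

**Step 3: Testing.** Draw $s$ uniformly. Fix a test position $t$ with $x_t\ne0$. Condition on the offset $D$ of the test sequence, which determines the visited index $j$, and on all signs except $s_j$.

Each training sequence visits $j$ at most $2m/k$ times in expectation. The test prefix does so at most $m/k$ times. The expected number of earlier visits is therefore at most $3n/k\le12k$.

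Each visit contributes $2\theta\tanh\theta\le2\theta^2$ to the KL divergence between the observations under $s_j=1$ and under $s_j=-1$. The total is at most $24k\theta^2<1/2$. By Pinsker's inequality, any estimate of $s_j$ is wrong with probability at least $1/4$.

Apply this to the sign of the predicted mean $\hat\mu$ of the next token. Pinsker's inequality also shows that the excess loss at position $t$ is at least $(\hat\mu-s_j\tanh\theta)^2/2$. Its expectation is therefore at least
$$\frac{\tanh^2\theta}8\ge\frac{\theta^2}{32}\ge\frac1{1568\,(2L+1)\sqrt n}.$$
This holds for at least half of the positions, and the excess loss at the others is nonnegative. Averaging over positions and choosing a worst $s$ proves the theorem. $\square$
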